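# A short proof of FDR control for the filtered rejection set of Weighted Focused BH

Claude

*Autonomous unpublished manuscript*

## Abstract

When hypotheses are arranged in groups or on a directed acyclic graph (DAG), discoveries are often filtered before being reported, and the false discovery rate (FDR) should be controlled for the reported set. Bogomolov and Nandi (2025, arXiv:2509.15444) introduced Weighted Focused BH for this purpose. Their main theorem gives FDR control for independent $p$-values, monotonic filters, and general data-dependent weights. We give a short proof of this theorem directly from the definition of the procedure. It does without the self-consistency framework, the monotonicity of the number of discoveries, and the quoted superuniformity lemma used in the original proof. The same argument, combined with explicit constructions of uniform samples, yields their theorem for smoothed $p$-values on a DAG. It does so without the theory of positive regression dependence, and without their assumption that the null $p$-values are exactly uniform.

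## 1 Introduction

Large testing problems often come with a structure that is known before the data are seen. In a gene expression study, for example, the hypotheses may concern gene sets which are ordered by inclusion and form a DAG. If each null hypothesis says that no gene in its set is relevant, the hypotheses are logically related as follows.

**Assumption 1.** *Every descendant of a true null hypothesis is a true null hypothesis.*

A researcher may then wish to report only the rejections whose ancestors are all rejected, or only the *outer nodes*, which are the rejections with no rejected descendant. Pruning the output of the Benjamini–Hochberg procedure (BH, [1]) in this way can inflate the FDR. Katsevich, Sabatti, and Bogomolov [10] addressed this problem with Focused BH, which takes the filter into account when choosing its threshold. Bogomolov and Nandi [5] added data-dependent weights, obtaining Weighted Focused BH (WFBH hereafter). They proved a general FDR control theorem using the theory of self-consistent procedures [2, 3]. They also proved a second theorem, for DAGs, using results on positive dependence [11, 12].

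In this paper, we derive both theorems from one observation: a threshold that is admissible when a $p$-value is large remains admissible when that $p$-value is lowered. Section 2 states the general theorem, whose entire proof is Appendix A. Section 3 addresses DAGs and smoothed $p$-values. Section 4 compares our arguments with earlier ones and identifies the ideas that we borrow. We close with a discussion in Section 5.

## 2 Weighted Focused BH

### 2.1 Preliminaries

Let $\mathbf p=(p_1,\ldots,p_m)$ be the $p$-values for hypotheses $H_1,\ldots,H_m$, and let $\mathcal H_0$ index the true nulls. A random variable $V$ is *superuniform* if $\mathbb P[V\le t]\le t$ for all $t\in[0,1]$. The $p$-values are *valid* if $p_i$ is superuniform for every $i\in\mathcal H_0$. We write $\mathbf p_{0,i}$ for $\mathbf p$ with its $i$-th coordinate set to zero. Vectors are compared coordinate-wise, all functions are measurable, and $0/0=0$.

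**Definition 1** ([10]). *A filter $\mathfrak F$ assigns to each $\mathcal R\subseteq\{1,\ldots,m\}$ and each $\mathbf p$ a subset $\mathfrak F(\mathcal R,\mathbf p)\subseteq\mathcal R$. It is monotonic if $|\mathfrak F(\mathcal R^1,\mathbf p^1)|\ge|\mathfrak F(\mathcal R^2,\mathbf p^2)|$ whenever $\mathcal R^1\supseteq\mathcal R^2$ and $\mathbf p^1\le\mathbf p^2$.*

### 2.2 The procedure

Fix a level $q\in(0,1)$, a filter $\mathfrak F$, and weight functions $\hat w_i:[0,1]^m\to[0,\infty)$. Let
$$N(t,\mathbf p)=\big|\mathfrak F(\{j:\hat w_j(\mathbf p)p_j\le t\},\mathbf p)\big|.$$
We call a number $t\ge0$ *admissible at* $\mathbf p$ if $mt\le qN(t,\mathbf p)$. In the notation of [5], this reads $\widehat{\mathrm{FDP}}(t)\le q$. Zero is always admissible.

**Procedure 1** (WFBH, [5]).

1. Let $t^*(\mathbf p)$ be the largest admissible element of $\{0,\hat w_1(\mathbf p)p_1,\ldots,\hat w_m(\mathbf p)p_m\}$.
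2. Report $\mathcal U^*(\mathbf p)=\mathfrak F(\{j:\hat w_j(\mathbf p)p_j\le t^*(\mathbf p)\},\mathbf p)$.

The requirement placed on the weights in [5] is the following.

**Condition 1.** *Every $\hat w_i$ is coordinate-wise nondecreasing, and*
$$\sum_{i\in\mathcal H_0}\mathbb E\left[\frac1{\hat w_i(\mathbf p_{0,i})}\right]\le m.$$

### 2.3 The general FDR control result

**Theorem 1** (Theorem 1 of [5]). *For valid and independent $p$-values, a monotonic filter, and weights satisfying Condition 1,*
$$\mathrm{FDR}\equiv\mathbb E\left[\frac{|\mathcal U^*\cap\mathcal H_0|}{|\mathcal U^*|}\right]\le q.$$

See Appendix A for the proof. The idea is to fix all the $p$-values except a null one, $p_i$, and to consider the supremum $s$ of the values of $p_i$ at which $H_i$ is reported. Then $H_i$ is reported with probability at most $s$. Whenever it is reported, there are at least $m\hat w_i(\mathbf p_{0,i})s/q$ discoveries. The unknown $s$ cancels in the ratio.

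## 3 Testing hypotheses on a DAG

### 3.1 Data-adaptive weights

Suppose that the hypotheses are the nodes of a DAG. Roots have depth 1, and the depth of any other node is one more than the largest depth of its parents. Let $\mathcal H_d$ be the set of nodes of depth $d$. The roots form a single *group*. For $d>1$, each node with children in $\mathcal H_d$ defines one group, consisting of those children. Let $n_d$ be the number of groups at depth $d$, and let $k_i\ge1$ be the number of groups containing $i$.

Fix in advance $\lambda\in(0,1)$, a size threshold $c$, and a set of depths $\mathcal D_w$. The weights in Assumption 3 of [5] equal one at depths outside $\mathcal D_w$. For $d\in\mathcal D_w$ and $i\in\mathcal H_d$, they can be written as
$$\frac1{\hat w_i(\mathbf p)}=\frac{|\mathcal H_d|}{n_dk_i}\sum_{g\ni i}u_g(\mathbf p),\qquad
u_g(\mathbf p)=\begin{cases}\dfrac{1-\lambda}{1+\sum_{j\in g}\mathbf 1\{p_j>\lambda\}},&|g|>c,\\[3mm] 1/|g|,&|g|\le c,\end{cases}\tag{3.1}$$
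where $g$ ranges over groups. The next result is proved in Appendix B.

**Proposition 1** (Proposition 1 of [5]). *The weights (3.1) satisfy Condition 1 whenever, within each depth in $\mathcal D_w$, the $p$-values are valid and independent.*

### 3.2 Smoothing

Let $\mathcal C_i$ consist of node $i$ and its descendants. The smoothed $p$-values of [11] are $\tilde p_i=T((p_j)_{j\in\mathcal C_i})$, where $T$ is a combining function. As in [5], $T$ is either Simes' function [14],
$$T(x_1,\ldots,x_n)=\min_k\frac{nx_{(k)}}k,$$
or a function of the following form. Below, $\mathbf U$ is a vector of $n$ independent uniform variables on $(0,1)$.

**Condition 2.** *$T(\mathbf x)=F(G(S(\mathbf x)))$, where $G$ is increasing, $F$ is the distribution function of $G(S(\mathbf U))$, and either*

- *(a) $S(\mathbf x)=\sum_jH^{-1}(x_j)$ for a distribution function $H$ with a log-concave density; or*
- *(b) $S(\mathbf x)=x_{(k)}$ for a fixed $k$.*

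All these functions are coordinate-wise nondecreasing. At boundary points where $H^{-1}$ is infinite, any convention preserving this property may be used. The only other property we need is the following.

**Lemma 1.** *Let $T$ be Simes' function or satisfy Condition 2, and let $V$ be uniform on $(0,1)$. There are a random element $\xi$ independent of $V$ and a map $\Phi$ such that $\Phi(V,\xi)$ is distributed as $\mathbf U$ and, for every value of $\xi$,*
$$\Phi(v,\xi)\text{ is nondecreasing in }v,\qquad T(\Phi(v,\xi))\ge v\quad\text{for }0<v<1.$$

The lemma is proved at the end of Appendix C. It allows a single variable $V$ to move all the $p$-values in $\mathcal C_i$ together, so that $V$ can take the role of $p_i$ in the proof of Theorem 1.

### 3.3 FDR control results

**Theorem 2.** *Let the $p$-values on a DAG be valid and independent. WFBH with a monotonic filter and the weights (3.1) has FDR at most $q$ in each of the following cases:*

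- *(i) Its input is $\mathbf p$.*
- *(ii) Its input is $\tilde{\mathbf p}$, computed with Simes' function; Assumption 1 holds; and for every $d\in\mathcal D_w$ the sets $\mathcal C_i$, $i\in\mathcal H_d$, are pairwise disjoint.*
- *(iii) The setting is that of item (ii), but $T$ satisfies Condition 2.*

The disjointness requirement holds in every tree. Thus the statement contains Theorem 2 of [5] and its extension, Theorem D1 of [5]. Item (iii) of those results also assumes that the null $p$-values are exactly uniform, which we do not need. The proof is in Appendix C.

## 4 Comparison to existing proofs

Without a filter, FDR control with monotone data-dependent weights is well understood; see [3] and Theorem 3.4 of [8]. For BH itself there is a short leave-one-out proof (see [15]), based on the fact that setting a rejected $p$-value to zero leaves the number of rejections unchanged. This fact fails for WFBH, since both the filter and the other weights may respond to that $p$-value.

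The only earlier proof of Theorem 1 known to us is that of [5], which has three parts:

1. It introduces adaptively weighted threshold collections and shows that WFBH is self-consistent with respect to them.
2. It shows, following [10], that $|\mathcal U^*(\mathbf p)|$ is nonincreasing in $\mathbf p$.
3. It extends Theorem 11 of [3] to such procedures, quoting the superuniformity lemma of Blanchard and Roquain [2, Lemma 3.2].

Appendix A replaces these parts, including the quoted lemma, by one comparison of two inputs. It borrows three devices. Rounding a threshold down to an observed value is used in [10, 5], evaluating the weight at $\mathbf p_{0,i}$ is used in [3], and the supremum of a rejection region is used in the proof of Lemma 3.2(i) of [2]. The saving comes from applying these devices to admissible thresholds, so that the numbers of discoveries at two inputs are never compared.

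In fact, our argument applies in cases where the second part above is false. For constant weights, the two unfiltered sets compared in Appendix A coincide. It then suffices that $|\mathfrak F(\mathcal R,\mathbf p)|$ be nonincreasing in $\mathbf p$ for each fixed $\mathcal R$. This covers the outer nodes filter on any DAG, a case treated for unit weights in Theorem 1(iii) of [10]. With two roots and a common child, that filter gives one discovery at $\mathbf p=(0,0,0)$ and two at $\mathbf p=(0,0,1)$.

For Theorem 2, the proof in [5] treats Simes' function by Simes' inequality and the group-level superuniformity lemma of [12]. It treats Condition 2 by a superuniformity lemma for positive regression dependence and two theorems of [11], which rest on results of Efron [6] and Block et al. [4]. It bounds the weights using Corollary 13 of [3]. We invoke none of these results. Apart from elementary probability, our only outside fact is that the convolution of two log-concave densities on $\mathbb R$ is log-concave [7, 13], and it is needed only for Condition 2(a).

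Expressing stochastic monotonicity by a monotone coupling is classical [9]. The two cases of Lemma 1 under Condition 2 are constructive forms of results in [6] and [4], and our treatment of sums follows Efron's argument. We have not seen the coupling for Simes' function elsewhere, although induction on the largest $p$-value goes back to [14]. Bounding the sum in Condition 1 as a whole, as in Appendix B, follows [16] and [8].

## 5 Discussion

Both FDR guarantees for WFBH reduce to a calculation in one variable. After conditioning, the input moves along a nondecreasing path with a superuniform parameter. For the original $p$-values this path is parallel to a coordinate axis, and for smoothed $p$-values it is supplied by Lemma 1. Theorem 2 therefore holds for any nondecreasing combining function with the property in that lemma, and different nodes may use different functions. Finding further functions with this property would extend the theorem with no change in its proof. We have not revisited the supplementary results of [5] on dependent original $p$-values.

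# Appendices

## Appendix A: Proof of Theorem 1

First note that
$$mt\le q\,|\mathcal U^*(\mathbf p)|\quad\text{for every $t$ admissible at }\mathbf p.\tag{A.1}$$
For $t\le t^*$, this holds because $t^*$ is admissible. For $t>t^*$, no weighted $p$-value lies in $(t^*,t]$, since the largest such value would be admissible and exceed $t^*$. Hence $N(t,\mathbf p)=|\mathcal U^*(\mathbf p)|$, and (A.1) follows.

Fix $i\in\mathcal H_0$ and condition on $(p_j)_{j\ne i}$. Then $w=\hat w_i(\mathbf p_{0,i})$ is a constant, almost surely positive by Condition 1. Put $V=p_i$, and let $\mathbf p(v)$ be the input when $V=v$. We have
$$V\text{ is superuniform},\qquad \mathbf p(v)\text{ is nondecreasing in }v,\qquad \hat w_i(\mathbf p(v))\,p_i(v)\ge wv.\tag{A.2}$$

Let $A=\{v:i\in\mathcal U^*(\mathbf p(v))\}$ and $s=\sup A$, with $\sup\emptyset=0$. Take $x\le y$ in $A$, and let $t=t^*(\mathbf p(y))$. Passing from $\mathbf p(y)$ to $\mathbf p(x)$ increases no weighted $p$-value. Since the filter is monotonic, $t$ remains admissible at $\mathbf p(x)$. As $H_i$ is reported at $\mathbf p(y)$, (A.2) and (A.1) give
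$$wy\ \le\ t\ \le\ \frac qm\,|\mathcal U^*(\mathbf p(x))|.$$
Taking the supremum over $y$ shows that $|\mathcal U^*(\mathbf p(x))|\ge mws/q$ for all $x\in A$. Therefore, if $s>0$,
$$\mathbb E\left[\frac{\mathbf 1\{i\in\mathcal U^*(\mathbf p(V))\}}{|\mathcal U^*(\mathbf p(V))|}\right]\le\frac{q\,\mathbb P[V\le s]}{mws}\le\frac q{mw}.\tag{A.3}$$
If $s=0$, the left side vanishes because $\mathbb P[V\le0]=0$. Averaging over $(p_j)_{j\neq i}$ and summing over $i\in\mathcal H_0$, we obtain
$$\mathrm{FDR}\le\frac qm\sum_{i\in\mathcal H_0}\mathbb E\left[\frac1{\hat w_i(\mathbf p_{0,i})}\right]\le q.\qquad\blacksquare$$

## Appendix B: Proof of Proposition 1

Each $u_g$ is nonincreasing, so each weight is nondecreasing. Consider a group $g$ with $|g|>c$ at a depth in $\mathcal D_w$, and put $I_j=\mathbf 1\{p_j>\lambda\}$. For $i\in g\cap\mathcal H_0$ we have $\mathbb E[I_i]\ge1-\lambda$, so independence gives
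$$\mathbb E[u_g(\mathbf p_{0,i})]\le\mathbb E\left[\frac{I_i}{1+\sum_{j\in g\setminus\{i\}}I_j}\right]=\mathbb E\left[\frac{I_i}{\sum_{j\in g}I_j}\right].$$
Hence $\sum_{i\in g\cap\mathcal H_0}\mathbb E[u_g(\mathbf p_{0,i})]\le1$. The same bound is immediate when $|g|\le c$.

There are $n_d$ groups at depth $d$, and $k_i\ge1$. Thus each $d\in\mathcal D_w$ contributes at most $|\mathcal H_d|$ to the sum in Condition 1. So does each depth with unit weights, and $\sum_d|\mathcal H_d|=m$. $\blacksquare$

## Appendix C: Proof of Theorem 2

Item (i) is Theorem 1 combined with Proposition 1.

For items (ii) and (iii), fix $i\in\mathcal H_0$. By Assumption 1, $\mathcal C_i\subseteq\mathcal H_0$. For $j\in\mathcal C_i$, the quantile function $Q_j$ of $p_j$ therefore satisfies
$$u\le\mathbb P[p_j\le Q_j(u)]\le Q_j(u).$$
Take $(V,\xi)$ from Lemma 1, independent of $(p_j)_{j\notin\mathcal C_i}$. Without changing the distribution of $\mathbf p$, we may assume that $p_j=Q_j(\Phi_j(V,\xi))$ for $j\in\mathcal C_i$.

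Condition on $\xi$ and $(p_j)_{j\notin\mathcal C_i}$. The smoothed vector is then a nondecreasing function $\tilde{\mathbf p}(V)$ of $V$, and
$$\tilde p_i(v)\ge T(\Phi(v,\xi))\ge v.$$
The weight $w=\hat w_i(\tilde{\mathbf p}_{0,i})$ does not depend on $V$. Indeed, it either equals one or involves only those $\tilde p_j$ with $\mathcal C_j\cap\mathcal C_i=\emptyset$. Thus $\tilde{\mathbf p}(v)$ satisfies (A.2), which is all that the derivation of (A.3) required of the input. Averaging and summing as before gives
$$\mathrm{FDR}\le\frac qm\sum_{i\in\mathcal H_0}\mathbb E\left[\frac1{\hat w_i(\tilde{\mathbf p}_{0,i})}\right].$$

The inequality $\tilde p_i\ge V$ shows that the smoothed $p$-values are valid. Within each depth in $\mathcal D_w$ they are independent, because the sets $\mathcal C_i$ are disjoint. Proposition 1, applied to $\tilde{\mathbf p}$, bounds the right side by $q$. $\blacksquare$

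### Proof of Lemma 1

All auxiliary variables and random permutations below are mutually independent and independent of $V$. Together they form $\xi$. The permutations are uniformly distributed.

**Simes' function.** We use induction on $n$, starting from $\Phi_1(v)=v$. For $n\ge2$, put $\rho=(n-1)/n$. Let $B$ have density $(n-1)x^{n-2}$ on $(0,1)$, let $B'$ be uniform on $(\rho,1)$, and set
$$(M,W)=\begin{cases}(B,\ \rho v/B),&v<B,\\ (v,\ B'),&v\ge B.\end{cases}$$
Both coordinates are nondecreasing in $v$, and $M\min(1,W/\rho)=v$.

When $v=V$, the density of $(M,W)$ at $(x,y)\in(0,1)^2$ is $(n-1)x^{n-2}\cdot x/\rho$ for $y<\rho$, and $\mathbb P[B\le x]/(1-\rho)$ for $y>\rho$. Both expressions equal $nx^{n-1}$. So $M$ is distributed as the maximum of $n$ independent uniforms, and $W$ is uniform and independent of $M$.

Let $\mathbf Z=\Phi_{n-1}(W,\xi')$, and let $\Phi_n$ be a random permutation of $(M\mathbf Z,M)$. This vector is nondecreasing in $v$. At $v=V$ it is distributed as $\mathbf U$, because, given the maximum of a uniform sample, the other observations are independent and uniform below it. Finally,
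$$T(\Phi_n)=M\min\{1,T(\mathbf Z)/\rho\}\ge M\min(1,W/\rho)=v.$$

**Functions satisfying Condition 2.** Let $b$ be the quantile function of $S(\mathbf U)$. We construct $\Phi$ with $S(\Phi(v,\xi))=b(v)$, which gives
$$T(\Phi(v,\xi))=F(G(b(v)))\ge\mathbb P[S(\mathbf U)\le b(v)]\ge v.$$

*Part (a).* The variables $X_j=H^{-1}(U_j)$ have a log-concave density $h$, which we take to be positive on an open interval $J$ and zero elsewhere. The density $h_n$ of $S_n=X_1+\cdots+X_n$ is log-concave [7, 13] and positive exactly on $nJ$.

It suffices to construct $\Psi_n(s,\xi)\in J^n$, for $s\in nJ$, whose coordinates are nondecreasing in $s$ and sum to $s$, such that $\Psi_n(S_n,\xi)$ is distributed as $(X_1,\ldots,X_n)$ when $\xi$ is independent of $S_n$. We then obtain $\Phi$ by applying $H$ to each coordinate of $\Psi_n(b(v),\xi)$.

Set $\Psi_1(s)=s$. For $n\ge2$, the density of $X_n$ given $S_n=s$ is $f_s(x)=h(x)h_{n-1}(s-x)/h_n(s)$. Log-concavity of $h_{n-1}$ gives
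$$f_{s'}(x)f_s(x')\le f_s(x)f_{s'}(x')\qquad\text{for }s<s',\ x<x'.$$
Integrating over $x\le z<x'$ yields $\int_{-\infty}^zf_{s'}\le\int_{-\infty}^zf_s$. Hence the $u$-quantile $a(s,u)$ of $f_s$ is nondecreasing in $s$.

Since $f_s$ is positive exactly on an open interval, its quantiles are unique and lie in that interval. So $s-a(s,u)$ is the $(1-u)$-quantile of $S_{n-1}$ given $S_n=s$. Exchanging the roles of $h$ and $h_{n-1}$ shows that it is also nondecreasing in $s$. With $\eta$ uniform on $(0,1)$, define
$$\Psi_n(s,(\xi',\eta))=\big(\Psi_{n-1}(s-a(s,\eta),\xi'),\ a(s,\eta)\big).$$
The pair $(S_n-a(S_n,\eta),\,a(S_n,\eta))$ is distributed as $(S_{n-1},X_n)$, so the required properties follow by induction.

*Part (b).* With $\eta_j$ uniform on $(0,1)$, let $\Phi$ be a random permutation of the $n$ numbers
$$b(v)\eta_j\quad(j<k),\qquad b(v),\qquad b(v)+(1-b(v))\eta_j\quad(j>k).$$
Each is nondecreasing in $v$, and the $k$-th smallest is $b(v)$. Given the $k$-th order statistic of a uniform sample, the remaining observations form independent uniform samples of sizes $k-1$ below it and $n-k$ above it. Hence $\Phi(V,\xi)$ is distributed as $\mathbf U$. $\blacksquare$
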